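# Error-free recall by designed gating in Hebbian networks: correcting sparse errors at every load below one

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the gated associative memory of Goto, Lopez Rios, Scholz and Vaikuntanathan, a gate multiplies each neuron's relaxation rate and leaves the Hebbian couplings untouched. Random gates were found to preserve a partial overlap above the Hopfield capacity. We prove that designed local gates give error-free recall of $\alpha N$ random binary patterns, with high probability and for all patterns at once.

First, a memoryless gate with a globally rising threshold completes a pattern from a fixed fraction $q$ of its bits whenever $\alpha<q/2$. It needs a large gain and a faint cue, tolerates a small linear number of adversarial errors, and takes a time independent of $N$. It works by cancelling the crosstalk exactly, and $q/2$ is the sharp limit for such cancellation.

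Second, gates with a few local registers correct a small linear number of adversarial errors at every load $\alpha<1$, for every gain and cue amplitude. These gates are randomized and need precision polynomial in $N$. In both constructions the Hopfield energy never increases.

**Significance statement.** A modulator that only sets time constants cannot push a neuron against its input. It might therefore seem able to preserve a fading memory but not to repair one. We show that idealized gates of this kind repair good cues completely, at loads up to seven times the classical capacity, without changing any synapse.

## I. INTRODUCTION

Neuromodulators change what a circuit computes without rewiring it [1]. One simple model of their action is a multiplicative gate on each neuron's rate of integration [2]. Goto et al. [3] added such gates to a Hebbian network [4] and asked how far they can improve retrieval.

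Above its capacity, an ungated network approaches a cued pattern and then drifts away [5]. Simulations and dynamical mean-field theory in Ref. [3] indicate that random binary gates arrest this drift. Short-term plasticity can have a similar effect [6]. In both cases the retrieved state still contains errors.

Here we ask whether gating can remove the errors. At any fixed positive load, a positive fraction of the neurons receive an input of the wrong sign even in the stored pattern itself. If such a neuron is also wrong in the cue, closing its gate keeps the error. The other neurons must first change its input, and each of them can only move toward its own.

We show that they can do so. A one-line threshold rule suffices below load $1/2$, at large gain and for faint cues. Gates with local memory and polynomial precision suffice below load $1$, at any gain. In both cases the cue may contain a small linear number of errors. We know of no earlier proof of error-free recall at a fixed positive load for monotone neurons with Hebbian couplings.

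Section II defines the model and reviews earlier work, and Sec. III states the results. Sections IV and V give the dynamical proofs, and Sec. VI discusses their limits. The random-matrix lemmas are proved in the Supplementary Information (SI).

## II. MODEL AND BACKGROUND

### A. Gated associative memory network

Let $\Xi\in\{\pm1\}^{N\times P}$ have independent uniform entries and columns $\xi^1,\dots,\xi^P$. The load $\alpha=P/N\in(0,1)$ is fixed, and we ignore integer rounding. As in Ref. [3], the couplings are $J=\Xi\Xi^\top$, the activation is $\phi=\tanh$, and

$$
\dot x_i=\sigma_i\,(h_i-x_i),\qquad h=\frac{g}{\sqrt{PN}}\,J\phi(x),\qquad \sigma_i\in[0,1]. \tag{1}
$$

Write $\beta=g/\sqrt\alpha$ and $M=J/N$. The overlaps are $m=\Xi^\top\phi(x)/N$, so $h=\beta M\phi(x)=\beta\,\Xi m$. We call $f_i=h_i-x_i$ the *force* on neuron $i$.

In Ref. [3] the gates are driven through a random matrix. We keep Eq. (1) and change only the rule that sets $\sigma_i$. For every such rule, the Hopfield energy

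$$
E=-\frac\beta2\,\phi(x)^\top M\phi(x)+\sum_i\int_0^{\phi(x_i)}\operatorname{artanh}y\,dy
$$

satisfies $\dot E=-\sum_i\sigma_i\phi'(x_i)f_i^2\le0$.

### B. Cues and notation

Fix a set $K$ of $qN$ neurons, independent of the patterns. An *$\varepsilon$-corrupted cue* for $\xi^\mu$ is an initial state $x(0)=A\chi$ with $\chi\in[-1,1]^N$, where

$$
\chi_i=\xi_i^\mu\quad(i\in K),\qquad \chi_i=0\quad(i\notin K),
$$

except on a set $D$ of at most $\varepsilon N$ neurons. The set $D$ and the values on it may be chosen with full knowledge of $\Xi$.

"With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_N^2=N^{-1}\sum_iv_i^2$.

### C. Review of earlier capacities

The classical binary network stores only order $N/\log N$ patterns exactly [7]. If errors are allowed, the capacity is linear [8], with replica value $0.138N$ [9]. The projection rule reaches load one by changing the couplings [10].

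The closest earlier work keeps the Hebbian couplings and uses non-monotonic neurons [11]. The idea that graded amplitudes can cancel crosstalk comes from that work [12,13]. A geometric stability analysis gives a capacity near $0.398$ [12], and a recent mean-field calculation gives about $0.36$ [14]. Two-stage neurons [15] and history-dependent signalling [16] also improve retrieval. All of these alter what a neuron transmits, whereas a gate alters only when it moves.

The constant $1/2$ below is that of Wendel and Cover [17]. Our first gate resembles a maximum-margin perceptron rule [18], with neurons in the role of examples.

## III. MAIN RESULTS

### A. Exact pattern completion by a threshold gate

Let $s_i=\operatorname{sign}x_i$. The *threshold gate* is

$$
\sigma_i=\begin{cases}1,& A/2<|x_i|<s_ih_i<\theta(t),\\ \kappa(t),&\text{otherwise.}\end{cases} \tag{2}
$$

An active neuron thus integrates when its input supports it, but only weakly. The threshold $\theta(t)$ rises exponentially. The leak $\kappa(t)$ is a small constant during one time interval and zero at other times. Both are common to all neurons.

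When the chain in (2) holds weakly but not strictly, $\sigma_i$ may take any value in $[\kappa(t),1]$. This is an upper semicontinuous differential inclusion with convex values and linear growth, so it has global absolutely continuous solutions [19]. Our result holds for all of them.

**Theorem 1.** *Let $0<q\le1$, $0<\alpha<q/2$ and $\delta>0$. There are $\varepsilon,A_0,g_0>0$ with the following property. For every $g\ge g_0$ and $0<A\le A_0$, there are schedules $\theta,\kappa$ and a time $T$, all independent of $N$, such that w.h.p. the following hold for every $\mu$, every $\varepsilon$-corrupted cue for $\xi^\mu$, and every solution of (1) and (2).*

1. *Throughout the leak interval, $m^\nu=0$ for all $\nu\ne\mu$.*
2. *For all $t\ge T$, $\operatorname{sign}x(t)=\xi^\mu$ and $m^\mu(t)\ge1-\delta$. Moreover, $x(t)$ converges.*

So any fixed set of slightly more than $2P$ bits suffices to complete every pattern. No choice of gates can produce the same cancellation at a larger load.

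**Proposition 2.** *Let $q/2<\alpha<1$ and fix $\mu$. W.h.p., every state that vanishes outside $K$ and has $\xi_i^\mu x_i\ge0$ on $K$ satisfies*

$$
\Big(\sum_{\nu\ne\mu}(m^\nu)^2\Big)^{1/2}\ge\Big(\sqrt{\alpha/q}-\frac1{\sqrt2}-o(1)\Big)\,m^\mu .
$$

### B. Exact recall up to load one

Gates can pass this barrier by arranging correct inputs only where they are needed. A *local gate with memory* computes $\sigma_i(t)$ from $x_i(t)$, $h_i(t)$, the time, one private random number, and a bounded number of real registers. The registers are updated from the same data. Every neuron runs the same program, which does not depend on the patterns.

**Theorem 3.** *Let $q=1$, $0<\alpha<1$, and $g,A,\delta>0$. There are $\varepsilon>0$ and a local gate with memory such that w.h.p. the following holds for every $\mu$ and every $\varepsilon$-corrupted cue for $\xi^\mu$. With probability $1-O(1/N)$ over the private random numbers, all gates close permanently by time $O(\log N)$, and the final state satisfies*

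$$
\max_i|x_i-A\xi_i^\mu|\le\delta .
$$

This covers the values $g=1.5$, $\alpha=0.4$ and $A=3$ used in Ref. [3]. The program depends on $N$ and uses displacements that are polynomially small in $N$.

## IV. CROSSTALK CANCELLATION IN THE THERMODYNAMIC LIMIT

Multiplying row $i$ of $\Xi$, and $x_i$, by $\xi_i^\mu$ does not affect the dynamics. We may therefore take the cued pattern to be the first column and equal to the all-ones vector $\mathbf 1$. The other columns remain independent and uniform. The lemmas are stated in this gauge and hold w.h.p. for all $\mu$ at once.

W.h.p. we also have $\|\Xi\|\le2\sqrt N$ (see the SI). Hence

$$
\|\Xi n\|_N\le2\|n\|,\qquad \|\Xi^\top v/N\|\le2\|v\|_N,\qquad \|M\|\le4 .
$$

### A. Scaled dynamics

In this section, constants and $O(\cdot)$ terms depend only on $\alpha$ and $q$. Let $\lambda$ be small, and take

$$
\varepsilon=\lambda^4,\qquad \beta\ge\lambda^{-3},\qquad A\le\lambda^5,\qquad \theta(t)=10^{-3}q\beta\tanh(A)\,e^{\lambda\beta t}.
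$$

We use the time $\tau=\beta t$ and write $'$ for its derivative, except in $\phi'$. The leak equals $\lambda^2$ on $[\tau_1,\tau_2]$. Here $\tau_1=C_1/\lambda$ for a constant $C_1$ fixed below, and $\theta(\tau_2)=\lambda^2\beta$. Since $\theta(\tau_1)/\beta=O(A)$, we have $\tau_1<\tau_2$.

Set $n=\beta m/\theta$, $r=h/\theta=\Xi n$ and $a=x/\theta$. Then

$$
n'=\frac1N\Xi^\top v-\lambda n,\qquad v_i=\sigma_i\phi'(x_i)(r_i-a_i). \tag{3}
$$

Let $e_1$ be the first coordinate vector and $d=n-e_1$, so that $\Xi d=r-\mathbf 1$. The crosstalk-free state is $d=0$. Define

$$
L(n)=\frac1{qN}\sum_{i\in K}\big(1-(r_i)_+^2\big)_+,\qquad Q(n)=\frac1{qN}\sum_{i\in K}\big(r_i(1-r_i)\big)_+ .
$$

Roughly, $L$ counts the neurons below threshold, and $Q$ measures how hard the open ones push.

**Lemma 4 (no spurious states).** *If $\alpha<q/2$, there is $c_0>0$ such that w.h.p. every $n$ with $L(n)\le0.018$ satisfies*

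$$
\max\{Q(n),\;n\cdot d\}\ge c_0\|d\| .
$$

**Lemma 5 (inputs at a stored pattern).**

*(a) The empirical law of $(qN)^{-1}\sum_{j\in K}J_{ij}$ over $i\in K$ converges in probability to $\mathcal N(1+\alpha/q,\;\alpha/q)$, uniformly in $\mu$.*

*(b) For every $\eta>0$ there is $\varepsilon_1>0$ such that w.h.p. the restrictions of $M\mathbf 1$ and $M^2\mathbf 1$ to any set of at most $\varepsilon_1N$ neurons have $\|\cdot\|_N$-norm at most $\eta$.*

### B. Proof of Theorem 1

As long as $\sigma_i|r_i-a_i|\le2$, integrating $x_i'=(\theta/\beta)\sigma_i(r_i-a_i)$ gives, for $\tau\le\tau_2$,

$$
|x_i|\le A+\frac{2\theta}{\lambda\beta}=O(\lambda),\qquad |a_i|=O(\lambda^2). \tag{4}
$$

**Stage 1: cancellation, $0\le\tau\le\tau_1$.** There is no leak, so $\sigma_i|r_i-a_i|\le1$ and (4) applies. Neurons outside $K\cup D$ stay at zero. Neurons in $K\setminus D$ have $x_i\ge A$.

For $i\in K$, let $\psi_i=r_i$ if $0<r_i<1$, let $\psi_i=\sigma_i$ if $r_i=1$, and let $\psi_i=0$ otherwise. Put $\psi_i=0$ outside $K$. By (4), $v_i=\psi_i+O(\lambda^2)$ outside $D$. On $D$ we have $|v_i-\psi_i|\le2$. Hence

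$$
n'=p-\lambda n+\omega,\qquad p=\Xi^\top\psi/N,\qquad \|\omega\|=O(\lambda^2). \tag{5}
$$

Almost everywhere on $\{\tau:r_i=1\}$ we have $r_i'=0$. The chain rule and (5) therefore give, for almost every $\tau$,

$$
L'=-\frac2q\,p\cdot n'\le\frac1{2q}\|\lambda n-\omega\|^2, \tag{6}
$$

$$
\tfrac12\big(\|d\|^2\big)'\le-qQ-\lambda\,n\cdot d+O(\lambda^2)\|d\|. \tag{7}
$$

Note that $n\cdot d=\|d\|^2+d_1\ge-\|d\|$. For small $\lambda$, either alternative in Lemma 4 then gives

$$
\|d\|'\le-c_0\lambda/2\qquad\text{whenever }d\ne0\text{ and }L\le0.018. \tag{8}
$$

For an uncorrupted cue, $r_i(0)$ is $10^3$ times the quantity in Lemma 5(a). Let $\Phi$ be the standard normal distribution function. Since $\alpha/q<1/2$, the limiting fraction of $K$ with $r_i(0)<1$ is at most

$$
\Phi(-1.499\sqrt2)<0.0171 .
$$

Corruption changes $r(0)$ by $O(\sqrt\varepsilon)$ in $\|\cdot\|_N$. So $L(n(0))\le0.0175$ for every admissible cue. Also $\|d(0)\|\le2001/q$.

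Take $C_1=4002/(qc_0)$. While $L\le0.018$, (8) keeps $n$ bounded, and (6) gives $L'\le O(\lambda^2)$. Over the whole stage $L$ can thus rise by only $O(\lambda)$, so it never reaches $0.018$. By (8), $d(\tau_1)=0$.

**Stage 2: correction, $\tau_1\le\tau\le\tau_2$.** We claim that $d$ stays zero. Suppose it vanishes up to a time $\tau^*<\tau_2$. By continuity, until slightly after $\tau^*$ all $r_i$ lie in $(1/2,3/2)$ and $L<0.018$. On this interval (4) holds and every $x_i$ increases.

On $K\setminus D$ we still have $v_i=\psi_i+O(\lambda^2)$. Every other neuron has $v_i\ge0$, and $v_i\le2\lambda^2$ if $r_i>1$, so

$$
v_i(r_i-1)\le2\lambda^2|r_i-1| .
$$

The terms of $qQ$ that come from $D$ sum to at most $2\sqrt\varepsilon\|d\|$. By (3), inequalities (7) and (8) therefore remain valid, and $d$ cannot leave zero. This proves the claim, and with it part 1.

Every neuron now has $r_i=1$ and $\sigma_i\ge\lambda^2$. Consequently

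$$
x_i(\tau_2)\ge x_i(\tau_1)+\frac{\lambda^2}{2}\cdot\frac{\theta(\tau_2)-\theta(\tau_1)}{\lambda\beta}\ge\frac{\lambda^3}2-O(\lambda^4)>A
$$

for all $i$. All erased and corrupted neurons have acquired the correct sign.

**Stage 3: saturation, $\tau\ge\tau_2$.** The leak is off, so every $x_i$ is positive and nondecreasing from now on. It increases only while $x_i\le h_i\le\theta$. Hence $a_i\le1$, and $x_i$ is bounded and converges. It remains to show that the overlap approaches one.

Since $v_i(r_i-1)\le0$, Eq. (3) gives $\tfrac12(\|d\|^2)'\le-\lambda(\|d\|^2-\|d\|)$. So $\|d\|\le1$ and $\|n\|\le2$. Consider

$$
\Lambda=\frac1N\sum_i\phi'(x_i)\Big[(1-a_i)^2-\big(\min(r_i,1)-a_i\big)_+^2\Big].
$$

It is nonnegative and vanishes at $\tau_2$. Its derivative has three parts.

- The variation of $\phi'(x_i)$ contributes a nonpositive amount.
- The variation of $r$ contributes $-2N^{-1}\sum_iv_ir_i'$. By (3), this is at most $\lambda^2\|n\|^2/2$.
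- The bracket has $a_i$-derivative in $[-2,0]$, and $a_i'\ge-\lambda a_i$. Since $x\phi'(x)\le\phi(x)$, this part is at most $2\lambda m^1/\theta=2\lambda n_1/\beta$.

Thus $\Lambda'\le6\lambda^2$. The threshold reaches $\beta/\lambda$ after a further time $3\lambda^{-1}\log(1/\lambda)$. Let $T$ be the corresponding value of $t$. At that time $\Lambda\le18\lambda\log(1/\lambda)$ and $\|r\|_N\le4\lambda$.

At most a fraction $64\lambda^2$ of the neurons then have $r_i>1/2$. For each of the others, either $a_i\le1/2$ and the bracket is at least $1/4$, or $x_i>\beta/(2\lambda)$ and $\phi'(x_i)\le\lambda$. Therefore

$$
1-m^1(T)\le\frac1N\sum_i\phi'(x_i)=O\big(\lambda\log(1/\lambda)\big).
$$

This is below $\delta$ for small $\lambda$, and $m^1$ never decreases afterwards. ∎

Reference [3] asks how gating relates to higher-order interactions. For this gate, Eq. (5) gives an answer. Up to the error $\omega$, the scaled overlaps descend the second energy $\frac q2L(n)+\frac\lambda2\|n\|^2$. Its non-quadratic part is a sum over neurons, whereas that of a dense associative memory [20] is a sum over patterns.

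### C. Proof of Proposition 2

We use the following case of Theorem II of Oymak and Tropp [21]. Let $\Pi$ be a $k\times l$ matrix of independent signs, with $k/l$ tending to a positive constant. Let $S$ be a closed subset of the unit sphere in $\mathbb R^l$, and put

$$
\mathcal E=\sqrt k-\mathbb E\max_{y\in S}G\cdot y
$$

for a standard Gaussian vector $G$. If $\mathcal E$ exceeds a fixed positive multiple of $\sqrt k$, then w.h.p. $\min_{y\in S}\|\Pi y\|\ge(1-o(1))\mathcal E$.

Take $k=P-1$, $l=qN$, and let $S$ be the nonnegative unit vectors. The expectation is at most $\sqrt{l/2}$. For $y=\phi(x)$, the norm of the other overlaps is thus at least

$$
\big(\sqrt\alpha-\sqrt{q/2}-o(1)\big)\|y\|/\sqrt N .
$$

Finally, $m^1\le\sqrt q\,\|y\|/\sqrt N$. ∎

## V. READING AND WRITING THROUGH THE GATES

We now prove Theorem 3. The gates first use small motions to find the errors. They then move the correct neurons slightly, so as to redirect the inputs of the wrong ones.

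Constants may now depend on $\alpha,g,A$ and $\delta$. Let $f^0=\beta\tanh(A)M\mathbf 1-A\mathbf 1$ be the force at the uncorrupted cue.

**Lemma 6.** *There are $c_1,c_2,\delta_1,\varepsilon_1\in(0,1)$ such that w.h.p. the following hold.*

*(a) For every $n$, $\;N^{-1}\sum_i\min\{|(\Xi n)_i|,\|n\|\}\ge c_1\|n\|$. In particular, at least $c_1N/2$ entries of $\Xi n$ have size at least $c_1\|n\|/2$.*

*(b) At most $c_1N/4$ neurons have $|f_i^0|<\delta_1$.*

*(c) Let $b$ be supported on at most $\varepsilon_1N$ neurons, and let $X$ be any set of at most $\varepsilon_1N$ neurons. The restriction of $Mb$ to*

$$
\{i\notin X:\ |f_i^0|\ge\delta_1,\ (Mb)_if_i^0>0\}
$$

*has $\|\cdot\|_N$-norm at least $c_2\|b\|_N$.*

Write $y=\phi(x)$. A *move by $v$* takes $y$ to $y+v$ along a straight segment in a time $T_0$. The local feedback

$$
\sigma_i=\frac{v_i}{T_0\,\phi'(x_i)\,f_i}
$$

realizes it whenever these values lie in $[0,1]$ along the segment. We set $\sigma_i=0$ if $v_i=0$.

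### A. Reading the couplings

At time zero, $\|f-f^0\|_N=O(\sqrt\varepsilon)$. Let $S=\{i:|f_i(0)|\ge\delta_1/2\}$. By Lemma 6(b), $|S^c|<c_1N/2$ for small $\varepsilon$.

The neurons in $S$ first move by $N^{-2}U_i\operatorname{sign}f_i$, where the $U_i$ are private and uniform on $[0,1]$. While $y$ stays away from $\pm1$, a move by $v$ changes each force by $O(\sqrt N\max_i|v_i|)$. So this move is realizable in unit time.

Take $j\notin S$. Applying Lemma 6(a) with $n$ equal to row $j$ of $\Xi$ shows that $J_{ij}\ne0$ for some $i\in S$. As $J_{ij}$ is an integer, the new force $f_j$ has density at most $N^3/\beta$. Hence, with probability $1-O(1/N)$, every force now has size at least $N^{-5}$.

Suppose each gate holds a number $b_i$ with $|b_i|\le N$. The network makes two moves of unit duration, by

$$
N^{-8}b_i\,\mathbb 1\{b_if_i>0\}\qquad\text{and then by}\qquad -N^{-8}b_i\,\mathbb 1\{b_if_i<0\}.
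$$

The two resulting changes in $h_i$ differ by exactly $\beta N^{-8}(Mb)_i$. So gate $i$ learns $(Mb)_i$. We call this a *probe*.

A probe changes each force by $O(N^{-13/2})$, so $O(\log N)$ successive probes are realizable. Together with the first move, they change each state and input by $o(1)$.

### B. Locating the errors

We use $\ell^1$ decoding with geometrically decreasing steps [22]. Put $c=c_1/2$ and $\rho=(1-c^2/4)^{1/2}$. Starting from $r^{(0)}=0$, the gates use probes to compute

$$
r^{(k+1)}=r^{(k)}+\tfrac c4\rho^k\,M\operatorname{sign}\big(\chi-r^{(k)}\big).
$$

Write $r^{(k)}=\Xi(e_1+d_k)$ and $w=\Xi^\top\operatorname{sign}(\chi-r^{(k)})/N$. Then $\|w\|\le2$. By Lemma 6(a), for small $\varepsilon$,

$$
w\cdot d_k\le-\frac1N\sum_i|(\Xi d_k)_i|+\frac2N\sum_{i\in D}|(\Xi d_k)_i|\le-(c_1-4\sqrt\varepsilon)\|d_k\|\le-c\|d_k\|.
$$

It follows that

$$
\|d_{k+1}\|^2\le\|d_k\|^2-\tfrac{c^2}2\rho^k\|d_k\|+\tfrac{c^2}4\rho^{2k}.
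$$

The right side is convex in $\|d_k\|$ and is at most $\rho^{2k+2}$ at both ends of $[0,\rho^k]$. By induction, $\|d_k\|\le\rho^k$.

After $O(\log N)$ steps, $|r_i^{(k)}-1|\le\sqrt P\rho^k<1$ for every $i$. Each gate now knows its own bit of the pattern. From here on, $D$ denotes the exact set of wrong entries of $\chi$.

### C. Planning the correction

The neurons in $D$ must move by $u_j=\tanh A-\tanh(A\chi_j)>0$. Put $u=0$ elsewhere. One probe gives $Mu$.

Call $H=S\setminus D$ the *helpers*. Choose $\delta_2>0$ so small that $|y-\tanh A|\le2\delta_2$ implies $|y|<1$ and $|\operatorname{artanh}y-A|\le\min(\delta,\delta_1/8)$. Let $\mathcal V$ be the box of vectors supported on $H$ with $0\le v_i\operatorname{sign}f_i(0)\le\delta_2$.

We seek $v\in\mathcal V$ with $\beta(Mv)_i$ close to the interval

$$
\mathcal I_i=\begin{cases}[-\delta_1/8,\ \delta_1/8],& i\in H,\\ \big[A+1-h_i(0)+\beta|(Mu)_i|,\ \infty\big),& i\in D,\\ \mathbb R,&\text{otherwise.}\end{cases}
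$$

Let $b_i(v)$ be the projection of $\beta(Mv)_i$ onto $\mathcal I_i$, minus $\beta(Mv)_i$. Starting from $v=0$, the gates iterate in their registers

$$
v^+=\operatorname{Proj}_{\mathcal V}\Big(v+\frac{Mb(v)}{16\beta}\Big).
$$

Each step needs two probes. This is projected gradient descent on $\frac12\|b(v)\|_N^2$, whose gradient is $16\beta^2$-Lipschitz. Hence

$$
\|b(v^+)\|_N^2\le\|b(v)\|_N^2-16\beta^2\|v^+-v\|_N^2,\qquad \|v^+-v\|_N\le\frac{\|b(v)\|_N}{4\beta}. \tag{9}
$$

Let $X$ consist of $D$ and all neurons with

$$
|f_i(0)-f_i^0|>\delta_1/2,\quad\text{or}\quad|v_i|>\delta_2/2,\quad\text{or}\quad|(Mb)_i|>8\beta\delta_2 .
$$

By Chebyshev's inequality, $X$ and the support of $b$ each contain a fraction $O(\varepsilon+\|v\|_N^2+\|b\|_N^2)$ of the neurons. While this fraction is below $\varepsilon_1$, Lemma 6(c) applies.

On the set in that lemma, every neuron is a helper and the projection is inactive. So $\|v^+-v\|_N\ge c_2\|b\|_N/(16\beta)$, and (9) gives

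$$
\|b(v^+)\|_N^2\le(1-c_2^2/16)\,\|b(v)\|_N^2 .
$$

Summing the second inequality in (9) then gives $\|v\|_N=O(\|b(0)\|_N)$ along the iteration.

By Lemma 5(b), $\|b(0)\|_N$ is as small as we wish when $\varepsilon$ is small. The sparsity condition therefore persists by induction. After $O(\log N)$ steps,

$$
\max_i|b_i|\le\min(1/2,\ \delta_1/8).
$$

### D. Writing the pattern

The helpers now move by $v$. Along this segment a helper's input changes by at most $\delta_1/4$, and its state by at most $\delta_1/8+o(1)$. Its force keeps its sign and has size at least $\delta_1/8-o(1)$. The move is thus realizable in bounded time.

Next the neurons in $D$ move by $u$. Along this segment, each $j\in D$ has $h_j\ge A+\frac12-o(1)$ and $x_j\le A+o(1)$. This move is also realizable in bounded time.

Finally all gates close. Every neuron is within $\delta$ of $A$. ∎

## VI. CONCLUSION AND OUTLOOK

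Control of time constants alone gives a Hebbian network error-free recall of extensively many patterns from good cues. Below load $1/2$, at large gain and for faint cues, weakly supported neurons can grow until the crosstalk vanishes. Up to load one, gates with local memory can use the existing synapses to locate sparse errors and correct them.

These results have limits.

- The gates are designed and instantaneous. We prove nothing about the random, low-pass-filtered gates of Ref. [3].
- The tolerated error fraction is positive but small, and we have not optimized it.
- Theorem 3 is a statement about what gating permits. Its precision makes it unsuitable as a biological model.
- Proposition 2 limits crosstalk cancellation only. We do not show that $1/2$ is optimal for all memoryless gates, or that $1$ is optimal for gates with memory.

The threshold gate suggests a change to the model of Ref. [3] that could be tested: let modulator release track a neuron's own synaptic drive. How much of Theorem 1 survives a smooth and delayed version of this rule remains open.

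---

# Supplementary Information

We use two standard facts. For $\alpha<1$, the Bai–Yin law and Talagrand's concentration inequality give $\|\Xi\|\le2\sqrt N$ with probability $1-e^{-\Omega(N)}$. For a fixed set $I$ of rows and $\sqrt{|I|/P}+t\le1$,

$$
\|\Xi_I\Xi_I^\top/P-\mathrm{Id}\|\le C\big(\sqrt{|I|/P}+t\big) \tag{S1}
$$

with probability at least $1-2e^{-t^2P}$ [23].

## S1. Projections of a random sign matrix

Let $\mathcal M_\alpha$ be the set of laws of $X+V$, where $X$ is symmetric, $V$ may depend on $X$, and

$$
\mathbb EX^2=1,\qquad \mathbb E|X|\ge2^{-1/2},\qquad \mathbb EX^6\le15,\qquad \mathbb EV^2\le\alpha .
$$

This set is convex and weakly compact. The next lemma adapts to sign matrices a Wasserstein bound of Montanari and Zhou for Gaussian matrices [24].

**Lemma S1.** *Let $\Xi$ be an $N\times P$ matrix of independent signs with $P\le\alpha N$ and $\alpha<1$. Let $\mathcal U$ be a weak neighbourhood of $\mathcal M_\alpha$. With probability $1-e^{-\Omega(N)}$, the empirical law of the entries of $\Xi u$ lies in $\mathcal U$ for every unit vector $u$.*

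*Proof.* When $\|\Xi\|\le2\sqrt N$, these empirical laws lie in the compact set of laws with second moment at most $4$. By Hahn–Banach separation and a finite cover, it suffices to prove the following for each smooth compactly supported $F$ and each $\eta>0$. With probability $1-e^{-\Omega(N)}$,

$$
\min_{\|u\|=1}\frac1N\sum_iF((\Xi u)_i)\ge F_*-\eta,\qquad F_*=\inf_{\nu\in\mathcal M_\alpha}\int F\,d\nu .
$$

*Discretization.* The average is Lipschitz in $u$ with a constant independent of $N$. Let $I$ index the $k$ largest coordinates of $u$. The others have size at most $k^{-1/2}$.

Round $u_I$ to a fixed finite set without decreasing its norm, and shrink the other coordinates to restore unit norm. Then take those coordinates from a net of

$$
\{z:\ \|z\|=s,\ \|z\|_\infty\le k^{-1/2}\},\qquad s^2=1-\|u_I\|^2 .
$$

For any given accuracy the net has at most $e^{CN}$ points, with $C$ independent of $k$. There are polynomially many choices of $(I,u_I)$.

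Fix one choice, and let $Z$ be the minimum over the net. Changing one row changes $Z$ by $O(1/N)$. By McDiarmid's inequality it suffices to bound $\mathbb EZ$ from below.

*Replacement by Gaussians.* We use Lindeberg's method [25]. The soft minimum

$$
-\frac1{RN}\log\sum_u\exp\Big(-R\sum_iF((\Xi u)_i)\Big)
$$

differs from $Z$ by at most $C/R$. As a function of row $i$, it equals a constant minus $(RN)^{-1}\log\langle e^{-RF((\Xi u)_i)}\rangle$. Here $\langle\cdot\rangle$ is a probability measure on the net that does not depend on that row.

Its third derivative in $\Xi_{i\nu}$ is therefore at most $C_RN^{-1}\langle|u_\nu|^3\rangle$ in size. Also $\sum_{\nu\notin I}|u_\nu|^3\le k^{-1/2}$. Replacing the entries outside the columns $I$ by Gaussians, row by row, changes the expectation by $O(C_Rk^{-1/2})$. Choose $R$ large, and then $k$.

*The Gaussian bound.* Let $Y$ be the contribution of the columns $I$, and let $\Gamma$ be the Gaussian block. Set

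$$
\mathcal W=\Big\{w:\ \|w\|\le4\sqrt N,\ \frac1N\sum_iF(w_i)\le F_*-\eta\Big\}.
$$

We may assume $\mathcal W$ is nonempty. Gordon's theorem [27] states that, for compact index sets and continuous $\Psi$,

$$
\mathbb P\Big(\min_z\max_v\{v^\top\Gamma z+\Psi\}<t\Big)\le2\,\mathbb P\Big(\min_z\max_v\{\|z\|\,G\cdot v+\|v\|\,G'\cdot z+\Psi\}\le t\Big),
$$

where $G,G'$ are independent standard Gaussian vectors. An extra minimized variable $w$ is allowed: append a small multiple of $w$ to $z$ and let that multiple tend to zero. Taking $\|v\|\le1$ and $\Psi=v\cdot(Y-w)$ gives

$$
\mathbb P\Big(\min_{\|z\|=s}\operatorname{dist}(Y+\Gamma z,\mathcal W)<t\Big)\le2\,\mathbb P\big(\operatorname{dist}(Y+sG,\mathcal W)-s\|G'\|\le t\big).
$$

The entries of $Y+sG$ are independent copies of a variable $X$ that satisfies the conditions defining $\mathcal M_\alpha$. The first-moment bound is Szarek's inequality [26], and the sixth moment is at most the Gaussian one. The empirical law of these entries converges to that of $X$ in the quadratic Wasserstein distance.

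Since $F$ is Lipschitz, there is therefore $\eta'>0$ such that w.h.p.

$$
\operatorname{dist}(Y+sG,\mathcal W)\ge(\sqrt\alpha+\eta')\sqrt N .
$$

Also $\|G'\|\le(\sqrt\alpha+o(1))\sqrt N$. Take $t=\eta'\sqrt N/2$. W.h.p. no vector $Y+\Gamma z$ lies in $\mathcal W$, although all have norm at most $4\sqrt N$. The expected minimum is thus at least $F_*-\eta-o(1)$. Since $\eta$ and the approximation errors are arbitrary, the lemma follows. ∎

## S2. Proof of Lemma 4

**Lemma S2.** *Let $\alpha<1/2$, and let $w$ have a law in $\mathcal M_\alpha$. Then $w$ is not almost surely nonnegative. Nor is there $t>0$ such that $w\ge t$ or $w\le-1/t$ almost surely, with $\mathbb P(w\le-1/t)\le0.018$.*

*Proof.* Write $w=X+V$ and $Y=(-X)_+$. Then $\mathbb EY^2=1/2$, $\mathbb EY\ge2^{-3/2}$ and $\mathbb EY^6\le7.5$. If $w\ge0$, then $\mathbb EV^2\ge\mathbb EY^2=1/2$, a contradiction.

In the second case let $\mathcal B=\{w\le-1/t\}$. We have $V^2\ge(t-X)_+^2$ off $\mathcal B$ and $V^2\ge(X+1/t)_+^2$ on $\mathcal B$. Hence

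$$
\mathbb EV^2\ge\frac12+\frac t{\sqrt2}+\frac{t^2}2-\Sigma,\qquad \Sigma=\mathbb E\big[(t-X)_+^2-(X+1/t)_+^2;\ \mathcal B\big].
$$

It suffices to show that $\Sigma\le t/\sqrt2+t^2/2$.

For $t\ge1/5$, Hölder's inequality gives $\mathbb E[Y^2;\mathcal B]\le7.5^{1/3}\,0.018^{2/3}<0.1345$. So

$$
\Sigma\le\mathbb E[(t+Y)^2;\mathcal B]\le0.1345+0.099\,t+0.018\,t^2 .
$$

This is below the required bound at $t=1/5$, and hence for all larger $t$.

For $t\le1/5$, the integrand is negative when $X>0$. When $X\le0$ and $Y\le1/t$, it equals $2(t+1/t)(Y-y_0)$, where $y_0=(1/t-t)/2\ge0.48/t$. Since $Y-y_0\le5^5Y^6/(6^6y_0^5)$, it is at most $5.5\,t^4Y^6$. When $Y>1/t$, it equals $(t+Y)^2\le1.1\,t^4Y^6$. Therefore $\Sigma\le41.25\,t^4\le0.33\,t$. ∎

Now let $\Xi'$ consist of the rows in $K$ and the non-target columns. Apply Lemma S1 to $\Xi'$, with load $\alpha/q$. The failure probability is exponentially small, so we may take a union over $\mu$.

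It suffices to find $c_0$ and $\mathcal U$ such that the conclusion of Lemma S1 implies that of Lemma 4. Suppose there are none. Then there is a sequence of matrices and vectors with $d\ne0$, $L\le0.018$ and

$$
\max\{Q,\ n\cdot d\}/\|d\|\to0,
$$

whose projection laws approach $\mathcal M_{\alpha/q}$.

Write $d=\rho\,(-k,\sqrt{1-k^2}\,u)$ with $\rho=\|d\|$, $k\in[-1,1]$ and $\|u\|=1$. Then $n\cdot d/\rho=\rho-k$. Along a subsequence, $\rho$ and $k$ converge to limits with $0\le\rho\le k\le1$. The empirical law of $w=\Xi'u$ converges to a law in $\mathcal M_{\alpha/q}$.

Put $\zeta=k-\sqrt{1-k^2}\,w$, so that $r_i=1-\rho\zeta_i$. The ratio $Q/\rho$ is the average of $\zeta_+(1-\rho\zeta)_+$. In the limit, therefore, almost surely either $\zeta\le0$ or $\rho\zeta\ge1$. The bound on $L$ shows that the second event has probability at most $0.018$. There are three cases.

- If $k=1$, then $\zeta=1$. The second event must then have probability one, which is impossible.
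- If $k=0$, then $\rho=0$ and $w\ge0$ almost surely.
- If $0<k<1$, put $t=k/\sqrt{1-k^2}$. The first event is $w\ge t$. The second implies $\zeta\ge1/k$, that is, $w\le-1/t$.

The last two cases contradict Lemma S2. ∎

## S3. Proof of Lemma 5

**(a)** Split $K$ into $B$ equal blocks, with $B$ a large constant, and fix one block. By (S1), the terms with $j$ in this block contribute $\alpha/q$ to each of its neurons, up to an error of root mean square $O(B^{-1/2})$.

The other terms contribute

$$
1-\frac1B+\sum_{\nu\ge2}\xi_i^\nu z_\nu,\qquad z_\nu=\frac1{qN}\sum_{j\in K\setminus\text{block}}\xi_j^\nu .
$$

By the Hoeffding and Bernstein inequalities, except with probability $o(N^{-2})$,

$$
\max_\nu|z_\nu|\le N^{-1/3},\qquad \sum_\nu z_\nu^2=(1-1/B)\,\alpha/q+o(1).
$$

Given $z$, these contributions are independent across the block and asymptotically Gaussian. Their average under any bounded Lipschitz test function concentrates exponentially. Take a union over blocks and patterns, and then let $B\to\infty$.

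**(b)** Fix $I$ with $|I|\le\varepsilon_1N$. Splitting the sums according to $I$ gives

$$
(M\mathbf 1)_I=M_{II}\mathbf 1+\Xi_Iz,\qquad (M^2\mathbf 1)_I=M_{II}(M\mathbf 1)_I+M_{II^c}M_{I^cI}\mathbf 1+\Xi_Iz'.
$$

The vectors $z,z'$ depend only on the rows outside $I$. They have norm at most $8$ when $\|\Xi_{I^c}\|\le2\sqrt N$. The terms in which a matrix acts on the all-ones vector on $I$ have $\|\cdot\|_N$-norm $O(\sqrt{\varepsilon_1})$.

Given the rows outside $I$, the entries of $\Xi_Iz$ are independent and uniformly subgaussian. Hence $\|\Xi_Iz\|_N>\eta'$ has probability at most $2^{|I|}e^{-\eta'^2N/C}$, and likewise for $z'$. Take $\eta'=\eta/10$. For small $\varepsilon_1$, a union bound over $I$ and $\mu$ completes the proof. ∎

## S4. Proof of Lemma 6

**(a)** For $\alpha<1$, the compact set $\mathcal M_\alpha$ does not contain the point mass at zero. So $\mathbb E\min(|w|,1)$ is bounded below on a neighbourhood of it. Apply Lemma S1.

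**(b)** By Lemma 5(a), the empirical law of $f^0$ tends to a nondegenerate Gaussian. So (b) holds for some value $\delta_0$, and then for every $\delta_1\le\delta_0$.

**(c)** Write $p=Mb=\Xi n$ with $n=\Xi^\top b/N$. For small $\varepsilon_1$, (S1) and a union bound over supports give $\|n\|^2\ge\frac\alpha2\|b\|_N^2$.

By (a) and (b), at least $c_1N/4$ neurons have both $|p_i|\ge c_1\|n\|/2$ and $|f_i^0|\ge\delta_0$. So

$$
\frac1N\sum_i|p_if_i^0|\ge c_3\|b\|_N,
$$

where $c_3>0$ does not depend on $\delta_1$ or $\varepsilon_1$.

The signed sum is $N^{-1}\sum_ip_if_i^0=N^{-1}b\cdot Mf^0$. The vector $Mf^0$ is a fixed linear combination of $M\mathbf 1$ and $M^2\mathbf 1$, and $b$ is sparse. By Lemma 5(b), the signed sum has size at most $c_3\|b\|_N/2$ for small $\varepsilon_1$. Therefore

$$
\frac1N\sum_i(p_if_i^0)_+\ge\frac{c_3}4\|b\|_N .
$$

Recall that $\|p\|_N\le4\|b\|_N$. The neurons with $|f_i^0|<\delta_1$ contribute at most $4\delta_1\|b\|_N$ to this sum. Those in $X$ contribute at most $4\|b\|_N\|f^0\mathbb 1_X\|_N$.

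Choose $\delta_1$ and $\varepsilon_1$ so small, using Lemma 5(b) again, that these two contributions total at most $c_3\|b\|_N/8$. Since $\|f^0\|_N\le4\beta+A$, the Cauchy–Schwarz inequality gives (c) with

$$
c_2=\min\Big\{\frac12,\ \frac{c_3}{8(4\beta+A)}\Big\}. \qquad ∎
$$
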